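# POSTERIOR LIMITS FOR PÓLYA URN PRIORS IN MISSPECIFIED SEMIPARAMETRIC MIXTURES WITH A FINITE PROJECTION

Claude

*Autonomous unpublished manuscript*

When a mixture model is wrong, the mixing distribution closest to the truth in relative entropy often has a finite number $k$ of support points. For this situation we approximate, in total variation, the joint posterior of the structural parameter and all $n$ latent variables. The prior is a Dirichlet process with fixed or random precision, or a generalized Pólya urn whose probabilities $\alpha_i$ of a new draw are such that $i\alpha_i$ has a finite limit. Besides smoothness, moment and linear independence conditions, we assume that the gradient function has finitely many maxima, each of finite order, and that the relative entropy grows quadratically in the structural parameter over a compact set.

The posterior number of clusters then converges to $k$ plus a Poisson variable with an explicit mean. If the support points are interior, the structural parameter obeys a root-$n$ Bernstein–von Mises theorem. For a one-parameter exponential family mixed over a compact interval, and a sampling distribution with infinite support and a suitable exponential moment, we obtain a dichotomy. Under a Dirichlet process with fixed precision and a positive continuous base density, the number of clusters stays bounded if and only if the model is wrong.

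*AMS subject classifications.* Primary 62G20; secondary 62F15.

*Key words and phrases.* Bernstein–von Mises theorem, Dirichlet process prior, gradient function, misspecification, number of clusters, Pólya urn scheme, semiparametric mixture.

## 1. Introduction.

Consider a kernel $f(x|\theta,y)$, a density in $x$ for a σ-finite measure $\nu$, with a structural parameter $\theta\in\Theta\subset\mathbb R^{d_1}$ and a latent variable $y\in\mathscr Y\subseteq\mathbb R^d$. The case $d_1=0$, where $\theta$ is absent, is allowed. A mixing distribution $G$ gives the semiparametric mixture

$$f_{\theta,G}(x)=\int f(x|\theta,y)\,dG(y). \tag{1}$$

Bayesian computations for (1) usually work with $\theta$ and $Y^n=(Y_1,\dots,Y_n)$ in the hierarchy

$$(X_i|\theta,Y^n)\sim_{\rm ind} f(\cdot|\theta,Y_i),\qquad (\theta,Y^n)\sim\pi_\theta\times\pi_{Y^n}, \tag{2}$$

where $\pi_{Y^n}$ is a Pólya urn [Escobar and West (1995)]. Ties in $Y^n$ divide the observations into $K_n$ clusters.

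Ishwaran (1998) gave conditions for exponential consistency of the posterior of $\theta$ in (2) when the data come from a finite mixture (1). That result leaves open the shape of the posterior, and it requires the kernel to be exactly right. Here the data are i.i.d. from a distribution $\mathbb P_0$ outside the model. Finite mixtures reappear in this setting without being assumed. The mixing distribution closest to $\mathbb P_0$ lives on the set where a gradient function $D\le1$ equals one. If $D$ is analytic and nonconstant on a compact interval, that set is finite.

Our aim is to describe the whole posterior of $(\theta,Y^n)$. Under the conditions of Section 3 it is asymptotically the posterior of a $k$-component mixture, with a Poisson process of small clusters laid on top. For a Dirichlet process with precision $\alpha$ and base distribution $H$, small clusters of size $m$ and value $y$ occur with intensity $\alpha m^{-1}D(y)^m\,dH(y)$. Consequently, a posteriori,

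$$K_n\rightsquigarrow k+\mathrm{Poisson}(\alpha\Lambda),\qquad \Lambda=-\int\log(1-D)\,dH<\infty, \tag{3}$$

although $K_n$ grows like $\alpha\log n$ a priori. When the $k$ support points are interior, the posterior of $\theta$ is asymptotically normal at rate $n^{-1/2}$.

The closest earlier work concerns rates. Kleijn and van der Vaart (2006) obtained a nearly parametric rate for the density in misspecified Dirichlet mixtures of normals. Guha, Ho and Nguyen (2021) obtained logarithmic Wasserstein rates for normal kernels. They also treated finitely supported projections, using a different prior, at a polynomial rate slower than $n^{-1/2}$. Kleijn and van der Vaart (2012) proved the misspecified Bernstein–von Mises theorem for parametric models. For correctly specified mixtures, Franssen, Nguyen and van der Vaart (2024) proved semiparametric Bernstein–von Mises theorems, and Ascolani (2026) obtained a nearly root-$n$ rate for a finite mixing distribution. None of these papers gives a limit distribution for a misspecified Dirichlet mixture.

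The number of clusters is inconsistent at correctly specified finite mixtures when the precision is fixed [Miller and Harrison (2013, 2014)]. A random precision repairs this in certain models [Ascolani, Lijoi, Rebaudo and Zanella (2023)]. Cai, Campbell and Broderick (2021) showed that the posterior number of components of a finite mixture diverges under misspecification. Their $\mathbb P_0$ can be approximated arbitrarily well by the model, whereas ours cannot, and (3) shows that this distinction is decisive. Rajkowski (2019) bounded the number of clusters in the most probable partition, for normal kernels and bounded data.

Several ingredients are borrowed. The gradient function is that of Lindsay (1983). Analyticity is a classical route to finite support; see Rose (1994) for the parallel problem in rate-distortion theory. Expansions in local moments of $G$ follow Chen (1995), and the exponential tilting of gamma processes is treated by Tsilevich, Vershik and Yor (2001).

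Section 2 describes the priors and the projection. The main result is Theorem 4 in Section 3. Section 4 gives examples, including the dichotomy (Theorem 5). Three supporting lemmas are proved in Sections 5–7. We write $Gu=\int u\,dG$, $|R|$ for the total mass of a measure $R$, and $\mathbb P_n$ for the empirical measure. The letters $c$ and $C$ denote positive constants that may change between appearances.

## 2. Urn priors and the projection.

Fix a distribution $H$ on $\mathscr Y$ with Lebesgue density $h$, and numbers $0<\alpha_i<1$. The generalized Pólya urn of Ishwaran (1998) starts with $Y_1\sim H$. At step $i\ge2$ it makes a fresh draw from $H$ with probability $\alpha_i$, and otherwise copies a uniformly chosen predecessor. Put $A_1=1$ and $A_i=(i-1)\alpha_i/(1-\alpha_i)$. Multiplying the transition probabilities shows that a partition of $\{1,\dots,n\}$ into clusters $S$ has probability proportional to

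$$\prod_S A_{\min S}\,(\#S-1)!. \tag{4}$$

The cluster values are i.i.d. from $H$.

If $A_i=a$ for all $i\geq 2$, then $Y^n$ is a sample from $G\sim\mathrm{DP}(aH)$ [Blackwell and MacQueen (1973)]. A partition with $K$ clusters then has probability

$$\frac{a^K\Gamma(a)}{\Gamma(a+n)}\prod_S(\#S-1)!. \tag{5}$$

We write $\Pi_a=\pi_\theta\times\mathrm{DP}(aH)$.

Throughout, $\Theta$ is compact and convex, and $\mathscr Y$ is closed and convex with nonempty interior. If $\mathscr Y$ is unbounded, we regard it as an open subset of a compact metric space $\bar{\mathscr Y}$. Otherwise $\bar{\mathscr Y}=\mathscr Y$. The kernel is jointly measurable, and $f(x|\cdot,\cdot)$ extends continuously to $\Theta\times\bar{\mathscr Y}$. The extension need not be a density. Mixing distributions range over all distributions on $\bar{\mathscr Y}$.

We suppose that there is a *projection* $(\theta_*,G_*)$. This means that $f_*=f_{\theta_*,G_*}$ is positive $\mathbb P_0$-a.s. and that

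$$\Delta(\theta,G)=\mathbb P_0\log(f_*/f_{\theta,G})\ge0\quad\text{for all }(\theta,G).$$

Define

$$g(x;\theta,y)=\frac{f(x|\theta,y)}{f_*(x)},\qquad D(y)=\mathbb P_0\,g(\cdot\,;\theta_*,y),\qquad Z=\{y\in\bar{\mathscr Y}:D(y)=1\}.$$

Take $G=(1-\varepsilon)G_*+\varepsilon\delta_y$ in $\Delta(\theta_*,G)\geq 0$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Monotone convergence gives $D\le1$. Since $G_*D=1$, the distribution $G_*$ is carried by the *contact set* $Z$. When $Z$ is finite we write $G_*=\sum_{j=1}^kp_{*j}\delta_{z_j}$ with all $p_{*j}>0$. There may be other contact points besides $z_1,\dots,z_k$.

## 3. The limit of the posterior.

The first condition describes the projection.

**CONDITION C1.**

(i) $Z$ is a finite subset of $\mathscr Y$. If $d\ge2$, then $z_1,\dots,z_k$ are interior points.

(ii) There are disjoint sets $B_z=\{y\in\mathscr Y:|y-z|\le\delta_0\}$ and integers $q_z\ge1$ such that $1-D(y)\ge c|y-z|^{q_z}$ on $B_z$, for each $z\in Z$.

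(iii) $\theta_*$ is interior to $\Theta$, and $\Delta(\theta,G)\ge c|\theta-\theta_*|^2$ for all $(\theta,G)$.

Part (iii) is void if there is no $\theta$. Write $B_j=B_{z_j}$. For a function $u(\theta,y)$, let $\|u\|$ be the largest of the suprema of $|\partial_\theta^\gamma u|$ over $\Theta\times\bar{\mathscr Y}$ and of $|\partial_\theta^\gamma\partial_y^\beta u|$ over $\Theta\times B_z$, for multi-indices with $|\gamma|\le2$ and $|\beta|\le q_z$.

**CONDITION C2.**

(i) The derivatives that enter $F(x)=\|g(x;\cdot,\cdot)\|$ exist and are continuous, and $\mathbb P_0F<\infty$.

(ii) On each $\Theta\times B_j$, the function $\log f(x|\cdot,\cdot)$ has continuous first and second derivatives bounded by $M(x)\ge1$, where $\mathbb P_0M^2<\infty$.

(iii) The functions $\partial_y^\beta g(\cdot\,;\theta_*,z)$, for $z\in Z$ and $|\beta|<q_z$, belong to $\mathscr L^2(\mathbb P_0)$. Those with $|\beta|<q_z/2$ are linearly independent there.

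**CONDITION C3.**

(i) $\pi_\theta$ has a density that is positive and continuous at $\theta_*$. The density $h$ is bounded on each $B_z$, and is positive and continuous at $z_1,\dots,z_k$.

(ii) One of the following holds. (a) $\pi_{Y^n}$ is a generalized Pólya urn with $i\alpha_i\to\alpha\in[0,\infty)$. (b) $Y^n$ is sampled from a Dirichlet process whose precision has a proper prior on $(0,\infty)$, and $\alpha\geq0$ is the left endpoint of the support of that prior.

By C2(i), $D$ is continuous, so $1-D\ge c$ outside $\bigcup B_z$. Conditions C1(ii) and C3(i) therefore make the constant $\Lambda$ in (3) finite.

We now describe the limit. Let $\eta=(\theta,p_1,\dots,p_{k-1},y_1,\dots,y_k)$ index the $k$-component mixtures, with $p_k=1-\sum_{j<k}p_j$, $G_\eta=\sum p_j\delta_{y_j}$ and $f_\eta=f_{\theta,G_\eta}$. Let $\eta_*$ correspond to the projection. To fix the labeling, restrict $\eta$ to

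$$\mathscr N=\{\eta:\ \theta\in\Theta,\ p_j\ge p_{*j}/2,\ y_j\in B_j\text{ for all }j\}.$$

Given the data, let $\mathbb Q_n$ be the law of $(\theta,Y^n)$ produced by three steps.

1. Draw $\eta$ from the density on $\mathscr N$ proportional to $\prod_if_\eta(X_i)$.

2. Draw labels $j_1,\dots,j_n$ with probability proportional to $\prod_jA_{\tau_j}\prod_ip_{j_i}f(X_i|\theta,y_{j_i})$, and put $Y_i=y_{j_i}$. Here $\tau_j$ is the first index with label $j$, and $A_{\tau_j}=1$ for an unused label. In case (b) take $A_i\equiv1$, so that the labels are independent.

3. Independently, draw a Poisson process of pairs $(m,y)$, $m\ge1$, with intensity $\alpha m^{-1}D(y)^m\,dH(y)$. For each pair, sample $m$ indices independently with probabilities $\omega_y(i)\propto g(X_i;\theta_*,y)$, and reset their $Y_i$ to $y$.

The number $N$ of pairs in step 3 is Poisson$(\alpha\Lambda)$. Repeated indices and undefined weights have vanishing probability and may be handled by any rule. We write $\mathbb Q_n^a$ for the version with $A_i\equiv1$ in step 2 and with $a$ in place of $\alpha$ in step 3.

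The proof measures distance from the projection in the following way. Let $\mu$ be the vector of local moments

$$\mu_{z,\beta}=\int_{B_z}(y-z)^\beta\,d(G-G_*),\qquad z\in Z,\ |\beta|<q_z,$$

and put

$$\rho=\rho(\theta,G)=|\theta-\theta_*|^2+|\mu|^2+G(1-D). \tag{6}$$

The last term is linear in $G$, and it would vanish identically in a correctly specified model. Because of it, misplaced mass is penalized at scale $n^{-1}$ rather than $n^{-1/2}$. Let $L_n=\prod_i(f_{\theta,G}/f_*)(X_i)$.

**LEMMA 1.** *Under Conditions C1 and C2 there are $c,C,\delta>0$ and variables $U_n=O_P(1)$ such that, with probability tending to one,*

$$\log L_n\le U_n-cn\rho\quad\text{for all }(\theta,G),\qquad \log L_n\ge-U_n-Cn\rho\quad\text{whenever }\rho\le\delta.$$

*Moreover, $\Delta\ge c\rho$ whenever $\rho\le\delta$.*

Local moments with $|\beta|\ge q_z$ are $O(G(1-D))$ by C1(ii). As $\rho$ is bounded, it follows that

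$$\int_{B_z}(y-z)^\beta\,d(G-G_*)=O(\sqrt\rho)\quad\text{for every fixed }\beta. \tag{7}$$

Hence on $\mathscr N$ the function $\rho(\eta)=\rho(\theta,G_\eta)$ is within constant factors of

$$|\eta-\eta_*|^2+\sum_j(1-D(y_j)).$$

Let $k_0$ count the $z_j$ with $\nabla D(z_j)\ne0$. Such a point must be an endpoint of $\mathscr Y$, with $d=1$, and $1-D(y)$ is of exact order $|y-z_j|$ on $B_j$. At the other support points $1-D(y)=O(|y-z_j|^2)$. For each $c>0$, the integral $\int_{\mathscr N}e^{-cn\rho(\eta)}d\eta$ is therefore of exact order $n^{-\kappa}$, where

$$\kappa=(d_1+k-1+kd+k_0)/2.$$

Lemma 1 now gives, uniformly in $T>0$,

$$\int_{\mathscr N}L_n(\eta)\,d\eta=n^{-\kappa}e^{O_P(1)},\qquad \int_{\mathscr N\cap\{n\rho(\eta)>T\}}L_n(\eta)\,d\eta\le n^{-\kappa}e^{O_P(1)-cT}. \tag{8}$$

The likelihood alone does not stop a support point from splitting into several nearby atoms. The next lemma shows that the prior does. Let $E_T$ be the set of $(\theta,G)$ of the form

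$$G=(1-|R|/n)\,G_\eta+R/n,\qquad \eta\in\mathscr N,\quad n\rho(\eta)\le T,\quad |R|\le T, \tag{9}$$

where the measure $R$ does not charge $y_1,\dots,y_k$. For fixed $T$ and large $n$ this representation is unique.

**LEMMA 2.** *Under Conditions C1, C2 and C3(i), for all $a,c_0>0$,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\ n^{a+\kappa}\int_{E_T^c}e^{-c_0n\rho}\,d\Pi_a=0.$$

These two lemmas settle the case of a Dirichlet process.

**LEMMA 3.** *Assume Conditions C1, C2 and C3(i), and use the prior $\Pi_a$. Then:*

(i) $\int L_n\,d\Pi_a=n^{-a-\kappa}e^{O_P(1)}$.

(ii) *The posterior probability of $E_{T_n}$ tends to one in probability, for every $T_n\to\infty$.*

(iii) *The posterior of $(\theta,Y^n)$ is within $o_P(1)$ of $\mathbb Q_n^a$ in total variation.*

The other priors are reached by reweighting. To state the result, let $\dot l$ be the gradient of $\log f_\eta$ at $\eta_*$, and let $V$ be the $\mathbb P_0$-expectation of its negative Hessian there.

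**THEOREM 4.** *Under Conditions C1–C3, the total variation distance between the posterior of $(\theta,Y^n)$ and $\mathbb Q_n$ tends to zero in $\mathbb P_0^n$-probability. Furthermore:*

(i) *The posterior law of $K_n-k$ converges in total variation, in probability, to* Poisson$(\alpha\Lambda)$.

(ii) *If $z_1,\dots,z_k$ are interior to $\mathscr Y$, then $V$ is positive definite, and the posterior of $\theta$ is within $o_P(1)$ in total variation of*

$$\mathrm N\big(\hat\theta_n,\ n^{-1}(V^{-1})_{\theta\theta}\big).$$

*Here $\hat\theta_n$ is the $\theta$-component of $\eta_*+V^{-1}\mathbb P_n\dot l$, and*

$$\sqrt n(\hat\theta_n-\theta_*)\rightsquigarrow\mathrm N\big(0,\ (V^{-1}\,\mathbb P_0\dot l\dot l'\,V^{-1})_{\theta\theta}\big).$$

PROOF. We begin with two properties of $\mathbb Q_n^a$.

By (8), $\eta\to\eta_*$ in probability. For fixed $i$, the probability of label $j$ thus tends to $p_{*j}g(X_i;\theta_*,z_j)$. These limits are positive and i.i.d. in $i$, so the $\tau_j$ are bounded in probability.

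By C2(i), almost surely, $\max_{i\le n}F(X_i)=o(n)$ and $\mathbb P_ng(\cdot\,;\theta_*,y)\to D(y)$ uniformly in $y$. Hence $\max_i\omega_y(i)\to0$ wherever $D(y)>0$. The indices drawn in step 3 therefore tend to infinity in probability, and they are distinct with probability tending to one.

It follows that, with probability tending to one, $K_n=k+N$ and the clusters with values $y_1,\dots,y_k$ begin at $\tau_1,\dots,\tau_k$.

We also use an elementary fact. Suppose two laws are within $o_P(1)$ in total variation, and both are reweighted by $W\in[0,1]$ and normalized. They remain within $o_P(1)$ provided the mean of $W$ is bounded away from zero in probability.

*Case* (a). Here $A_i\to\alpha$. Choose $a\ge\sup_iA_i$. By (4), the posterior is the $\Pi_a$-posterior reweighted by

$$W=\prod_S(A_{\min S}/a)\le1.$$

The properties above give $\mathbb Q_n^a|W-W'|=o_P(1)$, where

$$W'=(\alpha/a)^N\prod_{j=1}^k(A_{\tau_j}/a),\qquad 0^0=1.$$

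The two factors of $W'$ are independent. The first has mean $e^{-(a-\alpha)\Lambda}$, and reweighting by it replaces $a$ by $\alpha$ in step 3. Reweighting by the second gives the conditional law in step 2. It also multiplies the density of $\eta$ by the conditional mean of $\prod_j(A_{\tau_j}/a)$ given $\eta$. Because the $\tau_j$ are tight, this mean converges, as $n\to\infty$ and $\eta\to\eta_*$, to its positive value for the infinite data sequence at $\eta_*$. The law of $\eta$ therefore changes by $o_P(1)$. Lemma 3(iii) now gives the approximation by $\mathbb Q_n$, and also assertion (i).

*Case* (b). Let $\varpi$ be the prior for the precision $A$. We first dispose of large $A$. Choose a set $O$ with $H(O)>0$ on which $1-D\ge c$. Write $G=\mathsf G/|\mathsf G|$, where $\mathsf G$ is a gamma process with shape $AH$. Then $G$ is independent of $|\mathsf G|$, and $|\mathsf G|\le2A$ with probability at least $1/2$. By Lemma 1,

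$$\int L_n\,d\Pi_A\le2e^{U_n}\,\mathbb E\,e^{-cn\mathsf G(O)/(2A)}=2e^{U_n}\Big(1+\frac{cn}{2A}\Big)^{-AH(O)}.$$

The right side decreases in $A$. Choose $a$ with $aH(O)>\alpha+1+\kappa$. The values $A>a$ then contribute $o_P(n^{-\alpha-1-\kappa})$ to the marginal likelihood ratio.

For the remaining values put

$$v_{n,K}=\int_{(0,a]}\frac{A^K\Gamma(A)}{\Gamma(A+n)}\,d\varpi(A).$$

By (5), the posterior given $A\le a$ is the $\Pi_a$-posterior reweighted by $W=a^{k-K_n}v_{n,K_n}/v_{n,k}$. Uniformly on $(0,a]$ we have $\Gamma(n)/\Gamma(A+n)\sim n^{-A}$. Thus the normalized measure defining $v_{n,k}$ concentrates at $\alpha$. So $W\le1$ on $\{K_n\ge k\}$, and $W\to(\alpha/a)^{K_n-k}$ for each fixed value of $K_n\geq k$.

On $\{K_n<k\}$ we have $W\le Cn^a$, and some $B_j$ contains no $Y_i$. Given $Y^n$, the law of $G$ is $\mathrm{DP}(aH+\sum\delta_{Y_i})$. For large $n$, it gives probability at least $1/2$ to $G(B_j)\le p_{*j}/2$, which forces $\rho\ge c$. By Lemmas 1 and 3(i), $\{K_n<k\}$ has exponentially small $\Pi_a$-posterior probability and can be discarded.

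Reweighting as in case (a) proves the approximation and (i), conditionally on $A\le a$. Finally, $v_{n,k}\ge cn^{-\alpha-1}/\Gamma(n)$. By (5) and Lemma 3, the event $\{A\le a,K_n=k\}$ contributes at least $n^{-\alpha-1-\kappa}e^{O_P(1)}$ to the marginal likelihood ratio. The conditioning can therefore be removed.

*Assertion* (ii). Now $\eta_*$ is an interior minimizer of $\Delta$, so $\mathbb P_0\dot l=0$. By C2(ii), the first and second derivatives of $\log f_\eta$ on $\mathscr N$ are continuous and bounded by $CM$ and $CM^2$, respectively. Lemma 1 gives $\Delta\ge c|\eta-\eta_*|^2$ locally, so $V$ is positive definite. Taylor's theorem gives

$$\log L_n(\eta_*+u/\sqrt n)=u'\sqrt n\,\mathbb P_n\dot l-\tfrac12u'Vu+o_P(1),$$

uniformly for bounded $u$. Together with (8), this shows that the law in step 1 is within $o_P(1)$ of $\mathrm N(\eta_*+V^{-1}\mathbb P_n\dot l,\,V^{-1}/n)$. Take the $\theta$-marginal and apply the central limit theorem. □

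REMARK 1. If $\alpha=0$, the posterior probability of $K_n=k$ tends to one. This covers a gamma prior on the precision, and every urn with $\alpha_i=o(1/i)$.

REMARK 2. For a fixed precision, Lemma 3(ii) shows that $G$ contracts to $G_*$ at rate $n^{-1/2}$ in the bounded Lipschitz metric, with no logarithmic factor. The mass of $G$ outside its $k$ largest atoms is of order $n^{-1}$.

REMARK 3. The two covariance matrices in (ii) need not agree, so credible sets need not have their nominal coverage. The theorem is also pointwise in $\mathbb P_0$. It does not cover infinite contact sets. In particular, it does not cover a $\mathbb P_0$ that the model approximates arbitrarily well, as is typical with unrestricted location-scale kernels.

## 4. Examples.

We use repeatedly that a nontrivial linear combination of $m$ distinct functions $x^\beta e^{zx}$, with $\beta=0,1,\dots$ consecutive for each $z$, has at most $m-1$ real zeros.

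EXAMPLE (Exponential families). Let $f(x|y)=\exp(xy-\psi(y))$ for real $x$, where $\psi(y)=\log\int e^{xy}d\nu$ is finite on a neighborhood of $\mathscr Y=[y_-,y_+]$. Here nothing has to be assumed about the projection.

**THEOREM 5.** *For this kernel, use a Dirichlet process with fixed precision $\alpha>0$ and a positive continuous density $h$. Suppose that $\mathbb P_0$ has infinite support and that $\mathbb P_0e^{t|X|}<\infty$ for some $t>2(y_+-y_-)$.*

(i) *If $\mathbb P_0$ is not a mixture $f_G\,d\nu$, then Conditions C1–C3 hold. The posterior law of $K_n$ converges in probability to that of* $k+{}$Poisson$(\alpha\Lambda)$.

(ii) *If $\mathbb P_0$ is such a mixture, finite or not, then $\pi(K_n\le K|X^n)\to0$ almost surely for every $K$.*

PROOF. All ratios $f(x|y)/f_G(x)$ are bounded by $Ce^{(y_+-y_-)|x|}$, and derivatives in $y$ add polynomial factors. Thus $\mathbb P_0\log f_G$ is continuous in $G$, and a projection exists by compactness. The same bounds give the integrability in C2, and show that $D$ is analytic on a neighborhood of $\mathscr Y$.

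(i) If $D\equiv1$, then $f_*^{-1}d\mathbb P_0$ and $\nu$ have the same Laplace transform on $\mathscr Y$. This would give $d\mathbb P_0=f_*\,d\nu$, which is excluded. Hence $1-D$ has finitely many zeros in $\mathscr Y$. Taking $q_z$ to be their orders verifies C1. The function $\partial_y^\beta f(x|z)$ is $e^{zx}$ times a polynomial of degree $\beta$. Since $\mathbb P_0$ has infinite support, these functions are linearly independent. Theorem 4 applies.

(ii) We split off small clusters, as do Miller and Harrison (2014). Fix sizes $m_1,\dots,m_l$ with sum $s$. By (5), the posterior expected number of ordered $l$-tuples of distinct clusters with these sizes is

$$\frac{\Gamma(\alpha+n-s)}{\Gamma(\alpha+n)}\sum_{S_1,\dots,S_l}\mathbb E\Big[\prod_{v=1}^l\alpha(m_v-1)!\int\prod_{i\in S_v}\frac{f(X_i|y)}{f_G(X_i)}\,dH(y)\,\Big|\,X^n\Big].$$

The sum runs over disjoint index sets of the given sizes. We have used that deleting a set $S$ of observations multiplies the marginal density by the posterior mean of $\prod_{i\in S}f_G(X_i)^{-1}$.

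The ratios have an integrable envelope, whose sample maximum is $o(n)$ almost surely. Allowing repeated indices therefore changes the expression by $o(1)$, and it equals

$$\mathbb E\Big[\prod_{v=1}^l\frac{\alpha}{m_v}\int\Big(\mathbb P_n\frac{f(\cdot|y)}{f_G}\Big)^{m_v}dH(y)\,\Big|\,X^n\Big]+o(1). \tag{10}$$

The prior has full weak support and the relative entropy is continuous in $G$. By the theorem of Schwartz (1965), the posterior of the mixture is almost surely consistent for $\mathbb P_0$ in the weak topology. By compactness, the posterior of $G$ concentrates near $\{G:f_G\,d\nu=d\mathbb P_0\}$. On this set the continuous function $(y,G)\mapsto\mathbb P_0(f(\cdot|y)/f_G)$ equals one. The uniform law of large numbers shows that (10) tends to $\prod_v\alpha/m_v$.

By the method of factorial moments, the numbers of clusters of sizes $1,\dots,m$ converge to independent Poisson variables with means $\alpha,\alpha/2,\dots,\alpha/m$. The sum of these means is unbounded in $m$, which proves (ii). □

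EXAMPLE (Normal locations on the line). Take the $\mathrm N(y,1)$ kernel with $\mathscr Y=\mathbb R$ and $f(x|\infty)=0$. Suppose that $\mathbb P_0$ has infinite support and that $\mathbb P_0e^{tX^2}<\infty$ for some $t>1/2$. This includes every continuous distribution with bounded support.

A projection exists by upper semicontinuity, and $f_*(x)\ge c\exp(-x^2/2-C|x|)$. Hence $D$ is analytic and vanishes at infinity, so $Z$ is a finite subset of $\mathbb R$. Conditions C1 and C2 follow as before. Theorem 4 applies with any positive continuous $h$.

For an explicit case, let $\mathbb P_0=\mathrm N(0,\sigma^2)$ with $0<\sigma<1$, and let $H=\mathrm N(0,1)$. Then $G_*=\delta_0$ and $D(y)=\exp(-(1-\sigma^2)y^2/2)$. Therefore, in probability,

$$\pi(K_n=1|X^n)\to\exp\Big(-\alpha\sum_{m=1}^\infty\frac1{m\sqrt{1+m(1-\sigma^2)}}\Big)>0.$$

For $\sigma=\alpha=1$ the series diverges, in agreement with the zero limit found by Miller and Harrison (2013).

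The next two examples contain a structural parameter. In both,

$$\sup_G\mathbb P_0\log f_{\theta,G}=\zeta'\theta+\chi(\theta),$$

where $\zeta$ is a vector of moments of $\mathbb P_0$ and $\chi$ depends only on the law of a certain statistic. For fixed $\chi$, the growth bound in C1(iii) holds for Lebesgue-almost every $\zeta$.

To see this, let $\chi^*(\zeta)=\max_{\theta\in\Theta}(\zeta'\theta+\chi(\theta))$. This convex function has a second-order expansion at almost every point, by Alexandrov's theorem. At such a point its gradient is $\theta_*$, and for small $e$,

$$(\zeta+e)'\theta+\chi(\theta)\le\chi^*(\zeta+e)\le\chi^*(\zeta)+e'\theta_*+C|e|^2.$$

Taking $e$ to be a small multiple of $\theta-\theta_*$ gives the bound.

EXAMPLE (Normal random effects). Let $X$ consist of $\ell\ge2$ replicates, modeled as i.i.d. $\mathrm N(y,1/\theta)$, with $\mathscr Y=\mathbb R$ and $\Theta\subset(0,\infty)$. Suppose that $\mathbb P_0$ has bounded support and that the replicate mean $\bar X$ has infinite support. Conditions C1(i), C1(ii) and C2 follow as in the preceding example. Here $\chi$ depends only on the law of $\bar X$, and $-2\zeta$ is the expected sum of squares about $\bar X$. Thus, for every such law of $\bar X$ and almost every $\zeta$, both parts of Theorem 4 hold for any prior satisfying C3, provided $\theta_*$ is interior to $\Theta$.

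EXAMPLE (Rasch model). For $x\in\{0,1\}^\ell$, $\ell\geq2$, let

$$f(x|\theta,y)=\prod_{l=1}^\ell\frac{e^{(\theta_l+y)x_l}}{1+e^{\theta_l+y}},\qquad\theta_\ell=0,\qquad\bar{\mathscr Y}=[-\infty,\infty].$$

Suppose that $\mathbb P_0$ charges every pattern, and gives each of the two constant patterns less probability than $f_*$ does. The latter requirement says that $D(\pm\infty)<1$.

This requirement is met whenever the constant patterns are sufficiently rare. Indeed $\mathbb P_0\log f_*\ge-C$, so some nonconstant pattern then has $f_*(x)\ge c$. This forces $G_*$ to put mass at least $c$ on a fixed bounded interval, whence $f_*\ge c$ everywhere. The constants depend only on $\ell$ and $\Theta$.

The function $(1-D(y))\prod_l(1+e^{\theta_{*l}+y})$ is a nonzero polynomial in $e^y$ of degree at most $\ell$. So $Z$ is finite, and its orders satisfy $\sum q_z\le\ell$. The total score takes $\ell+1$ values, which gives the independence in C2(iii). The rest of C2 is immediate. Here $\chi$ depends only on the law of the total score, and $\zeta$ lists the first $\ell-1$ item means. For each score distribution, and outside a null set of item means, both parts of Theorem 4 hold for every such $\mathbb P_0$ with $\theta_*$ interior, under any prior satisfying C3.

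## 5. The likelihood near the projection.

PROOF OF LEMMA 1. Put $t=\theta-\theta_*$ and $b=(t,\mu)$, so that $|b|^2\le\rho$.

Given a function $v(y)$, subtract on each $B_z$ its Taylor polynomial at $z$ of degree $q_z-1$. What remains is bounded by $C\|v\|(1-D)$ on all of $\bar{\mathscr Y}$. Therefore

$$\Big|(G-G_*)v-\sum_{z,\beta}\mu_{z,\beta}\,\partial^\beta v(z)/\beta!\Big|\le C\|v\|\,G(1-D). \tag{11}$$

In particular $|(G-G_*)v|\le C\|v\|\sqrt\rho$.

For a function $u(\theta,y)$, let $Ju$ be the vector with entries $G_*\partial_\theta u(\theta_*,\cdot)$ and $\partial_y^\beta u(\theta_*,z)/\beta!$. Expand $u$ in $\theta$, and apply (11) to $u(\theta_*,\cdot)$ and to $\partial_\theta u(\theta_*,\cdot)$. This gives

$$|Gu(\theta,\cdot)-G_*u(\theta_*,\cdot)-b'Ju|\le C\|u\|\rho. \tag{12}$$

Let $r=f_{\theta,G}/f_*$ and $\xi(x)=Jg(x;\cdot,\cdot)$. By C2(ii) and (iii), $\xi$ is square integrable. Applying (12) to $g$ and to $(\mathbb P_n-\mathbb P_0)g$ gives

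$$|r-1-b'\xi|\le CF\rho,\qquad(\mathbb P_n-\mathbb P_0)r=b'(\mathbb P_n-\mathbb P_0)\xi+o_P(1)\rho. \tag{13}$$

The $o_P(1)$ is uniform in $(\theta,G)$, because $\|(\mathbb P_n-\mathbb P_0)g\|\to0$ by C2(i) and the uniform law of large numbers.

*The nonlinear term.* Write $\log r=r-1-\varphi(r)$, so that $\varphi\ge0$. For small $\rho$ we have $G(B_j)\ge p_{*j}/2$. Let $G_j$ be $G$ conditioned on $B_j$. By Jensen's inequality,

$$f_{\theta,G}(x)\ge\sum_jG(B_j)\exp\{G_j\log f(x|\theta,\cdot)\}.$$

Expand $\log f$ about $(\theta_*,z_j)$, and use C2(ii) and (7) for $|\beta|\le2$. This yields $r\ge\exp(-CM\sqrt\rho)$.

For $r\le1$ we have $\varphi(r)\le(\log r)^2/2\le CM^2\rho$. For $r\ge1$, (13) gives

$$\varphi(r)\le\min\{(r-1)^2,\,r-1\}\le4(b'\xi)^2+CF\rho.$$

Thus $\varphi(r)\le C\bar F\rho$, where $\bar F=F+M^2+|\xi|^2$ is integrable. On $\{\bar F\le T\}$, the ratio $r$ is bounded away from zero and infinity, and $\varphi$ can be expanded about one. Altogether,

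$$\big|\varphi(r)-\tfrac12(b'\xi)^2\big|\le\rho\,\big(C_T\sqrt\rho+C\bar F\,1\{\bar F>T\}\big). \tag{14}$$

*Comparison of $\Delta$ and $\rho$.* Let $\dot D(y)=\mathbb P_0\partial_\theta g(\cdot\,;\theta_*,y)$. By (11) and an expansion in $\theta$,

$$1-\mathbb P_0r=G(1-D)-t'G_*\dot D+O(|t|\sqrt\rho).$$

With $G=G_*$ we obtain $0\le\Delta=-t'G_*\dot D+O(|t|^2)$. Since $\theta_*$ is interior, $G_*\dot D=0$. By (14), as $\rho\to0$,

$$\Delta=G(1-D)+\tfrac12\mathbb P_0(b'\xi)^2+O(|t|\sqrt\rho)+o(\rho). \tag{15}$$

In particular $\Delta\le C\rho$ for small $\rho$.

If $|\beta|\ge q_z/2$, then $\mu_{z,\beta}^2\le CG(1-D)$, by C1(ii) and the Cauchy–Schwarz inequality. The other coordinates of $\mu$ multiply linearly independent entries of $\xi$. Consequently

$$\rho\le C\{G(1-D)+\mathbb P_0(b'\xi)^2+|t|^2\}\le C(\Delta+|t|\sqrt\rho)+o(\rho).$$

For small $\rho$ this gives $\rho\le C(\Delta+|t|^2)$. Condition C1(iii) then gives $\rho\le C\Delta$.

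*The local bounds.* Fix $\varepsilon>0$. In (14), choose $T$ large and then restrict $\rho$ to be at most a small $\delta$. By (13) and the law of large numbers, with probability tending to one,

$$|n^{-1}\log L_n+\Delta|\le|(\mathbb P_n-\mathbb P_0)\xi|\sqrt\rho+\varepsilon\rho\qquad\text{whenever }\rho\le\delta.$$

For small $\varepsilon$, both bounds of the lemma follow on $\{\rho\le\delta\}$, with $U_n=Cn|(\mathbb P_n-\mathbb P_0)\xi|^2=O_P(1)$.

*The global bound.* Suppose that $\Delta(\theta,G)=0$. Then $\theta=\theta_*$ by C1(iii), and so $G(1-D)+\mathbb P_0\varphi(r)=0$. Hence $G$ is carried by $Z$ and $r=1$ almost surely. Condition C2(iii) forces $G=G_*$.

The space of pairs $(\theta,G)$ is compact in the weak topology. The function $\log r$ is upper semicontinuous in $(\theta,G)$ and is bounded above by $\log F$. Wald's covering argument, as in Kiefer and Wolfowitz (1956), shows that eventually $\sup\log L_n\le-cn$ outside any given neighborhood of $(\theta_*,G_*)$, almost surely. Since $\rho\to0$ as $(\theta,G)\to(\theta_*,G_*)$, this applies to $\{\rho>\delta\}$. The boundedness of $\rho$ completes the proof. □

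## 6. Prior mass near the projection.

We need two standard identities. The first concerns a sum over ordered $k$-tuples of distinct atoms of $G\sim\mathrm{DP}(aH)$. For each tuple write $G=\sum_jw_j\delta_{y_j}+sG'$, where $s=1-\sum_j w_j$. The expected sum of a nonnegative function of $(w,y,G')$ equals its integral against

$$a^ks^{a-1}\prod_{j=1}^k\frac{dw_j\,dH(y_j)}{w_j}\ \mathrm{DP}(aH)(dG'). \tag{16}$$

This is the formula of Watterson (1976), with the remainder retained. It follows by induction, because a size-biased atom has a Beta$(1,a)$ weight and leaves an independent $\mathrm{DP}(aH)$ after normalization.

For the second identity, put $R=nsG'$. Let $\mathscr G_c$ be the law of the random measure whose masses $w$ and locations $y$ form a Poisson process with intensity

$$aw^{-1}e^{-cw(1-D(y))}\,dw\,dH(y).$$

This random measure is almost surely finite, since $\Lambda<\infty$. As $s$ ranges over $(0,\infty)$, the image of $s^{a-1}ds\,\mathrm{DP}(aH)(dG')$ is $n^{-a}\Gamma(a)e^{|R|}$ times the law of a gamma process with shape $aH$. For $u<1$ with $\log(1-u)$ integrable, tilting that law by $e^{Ru}$ multiplies its intensity by $e^{wu(y)}$. The normalizing constant is $\exp\{-aH\log(1-u)\}$. Taking $u=1-c(1-D)$, we get

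$$e^{-cR(1-D)}s^{a-1}\,ds\,\mathrm{DP}(aH)(dG')=(cn)^{-a}\Gamma(a)e^{a\Lambda}\,\mathscr G_c(dR). \tag{17}$$

PROOF OF LEMMA 2. Choose $\delta$ so small that, on $\{\rho\le\delta\}$, the density of $\pi_\theta$ is bounded and $G(B_j)\ge3p_{*j}/4$ for all $j$. The set $\{\rho>\delta\}$ contributes at most $e^{-c_0n\delta}$ and can be ignored.

On $\{\rho\le\delta\}$, let $(w_j,y_j)$ be the largest atom of $G$ in $B_j$, and define $s$, $G'$ and $R$ accordingly. By (6) and (7),

$$C\rho\ge|t|^2+\frac{R(1-D)}n+\sum_{j=1}^k\Big\{(w_j-e_j)^2+w_j(1-D(y_j))+|w_j(y_j-z_j)+\tilde e_j|^2\Big\}, \tag{18}$$

where $e_j=p_{*j}-R(B_j)/n$ and $\tilde e_j=n^{-1}\int_{B_j}(y-z_j)\,dR$ depend only on $R$.

For $l\ge0$, consider the event $2^{-l-1}<\min_jw_j\le2^{-l}$. Bound its contribution by summing over all $k$-tuples and applying (16), in the coordinates $s,w_1,\dots,w_{k-1}$. Hold $R$ fixed and use (18).

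The integral over $y_j\in B_j$ is at most $Cw_j^{-d}n^{-d/2}$. At each of the $k_0$ endpoints with $\nabla D(z_j)\ne0$, it is at most $C(w_jn)^{-1}$. The integrals over $\theta$ and $w_1,\dots,w_{k-1}$ contribute $Cn^{-(d_1+k-1)/2}$. Finally integrate over $R$ by (17). For any set $\mathscr A$ of measures, the part of our event on which $R\in\mathscr A$ contributes at most

$$C\,2^{lk(d+1)}\,n^{-a-\kappa}\,\mathscr G_c(\mathscr A). \tag{19}$$

Let $p_-=\min_j p_{*j}$. If $2^{-l}\le p_-/4$, consider the set $B_j$ with the smallest $w_j$. Its remaining mass is at least $p_-/2$, and consists of atoms no larger than $2^{-l}$. Thus $\Sigma_l\ge np_-/2$, where $\Sigma_l$ is the total mass of the atoms of $R$ of size at most $n2^{-l}$. The intensity of $\mathscr G_c$ is at most $aw^{-1}dw\,dH$, so

$$\mathscr G_c\exp(2^l\Sigma_l/n)\le\exp\Big(a\int_0^1\frac{e^v-1}v\,dv\Big).$$

Markov's inequality gives $\mathscr G_c\{\Sigma_l\ge np_-/2\}\le C\exp(-p_-2^{l-1})$. Sum (19) over $l$, enlarging $C$ to cover the finitely many small $l$. For every $T\ge0$,

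$$n^{a+\kappa}\int_{\rho\le\delta,\ |R|>T}e^{-c_0n\rho}\,d\Pi_a\le C\sum_{l\ge0}2^{lk(d+1)}\min\big\{\mathscr G_c(|R|>T),\ e^{-p_-2^{l-1}}\big\}. \tag{20}$$

The right side is finite and does not depend on $n$. It tends to zero as $T\to\infty$, by dominated convergence.

It remains to treat the points of $E_T^c$ with $\rho\le\delta$ and $|R|\le T$. Put $p_j=w_j/(1-s)$. For large $n$ the resulting $\eta$ lies in $\mathscr N$, so $n\rho(\eta)>T$. Also

$$\rho(\eta)\le2\rho(\theta,G)+CT^2/n^2,$$

so that $n\rho(\theta,G)\ge T/3$ for large $n$. Apply (20) with threshold zero and with $c_0/2$ in place of $c_0$. These points contribute at most $Ce^{-c_0T/6}n^{-a-\kappa}$. □

## 7. The Poisson process of small clusters.

PROOF OF LEMMA 3. Fix $T$. All error terms below are uniform over $E_T$.

Put $g_\eta(x;y)=f(x|\theta,y)/f_\eta(x)$. By C2(ii), $|\log(f_\eta/f_*)|\le CM|\eta-\eta_*|$. Since $\max_iM(X_i)=o_P(\sqrt n)$ and $|\eta-\eta_*|=O(n^{-1/2})$, we have $\max_i|(f_\eta/f_*)(X_i)-1|=o_P(1)$. Condition C2(i) then gives

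$$\begin{gathered}\max_i\sup_yg_\eta(X_i;y)=o_P(n),\qquad \sup_y\mathbb P_n|g_\eta(\cdot\,;y)-g(\cdot\,;\theta_*,y)|=o_P(1),\\ \sup_y|\mathbb P_ng(\cdot\,;\theta_*,y)-D(y)|=o_P(1).\end{gathered} \tag{21}$$

For $G$ of the form (9), it follows that

$$L_n(\theta,G)=L_n(\eta)\prod_{i=1}^n\Big(1+\frac{Rg_\eta(X_i;\cdot)-|R|}n\Big)=L_n(\eta)\,e^{-R(1-D)+o_P(1)}.$$

The representation (9) is unique, so (16) gives the exact prior law of $(\eta,R)$ on $E_T$. Substituting $w_j=(1-s)p_j$ turns $\prod dw_j/w_j$ into $(1-s)^{-1}ds\,dp/\prod p_j$. Now use C3(i), and (17) with $c=1$. On $E_T$,

$$L_n\,d\Pi_a=(1+o_P(1))\,C_*\,n^{-a}\,L_n(\eta)\,d\eta\ \mathscr G_1(dR), \tag{22}$$

where $C_*>0$ depends on neither $n$ nor $T$.

Consider the product measure $C_*n^{-a}L_n(\eta)\,d\eta\,\mathscr G_1(dR)$ over all $\eta\in\mathscr N$ and all $R$. By (8), its total mass is $n^{-a-\kappa}e^{O_P(1)}$. The fraction of this mass that violates the bounds in (9) is at most $O_P(1)e^{-cT}+\mathscr G_1(|R|>T)$. By Lemmas 1 and 2, with probability tending to one,

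$$\int_{E_T^c}L_n\,d\Pi_a\le e^{U_n}n^{-a-\kappa}(\varepsilon_T+o(1)),$$

where $\varepsilon_T\to0$ as $T\to\infty$. Letting first $n$ and then $T$ tend to infinity proves (i) and (ii). It also shows that, up to $o_P(1)$ in total variation, $\eta$ and $R$ are a posteriori independent, with $\eta$ distributed as in step 1 and $R\sim\mathscr G_1$.

It remains to recover $Y^n$. Given the data and $(\theta,G)\in E_T$, the $Y_i$ are independent, with laws proportional to $f(X_i|\theta,y)\,dG(y)$. They can be generated in two stages. First draw independent labels with probabilities $p_jf(X_i|\theta,y_j)/f_\eta(X_i)$. Then, independently for each $i$, overwrite $Y_i$ according to the subprobability measure

$$\lambda_i(dy)=\frac{g_\eta(X_i;y)\,R(dy)}{n-|R|+Rg_\eta(X_i;\cdot)}.$$

By the inequality of Le Cam (1960), the set of overwritten pairs $(i,Y_i)$ is within $\sum_i|\lambda_i|^2$ in total variation of a Poisson process with intensities $\lambda_i$. By (21), this bound is $o_P(1)$. Again by (21), the intensities differ from $D(y)\,\omega_y(i)\,R(dy)$ by $o_P(1)$ in variation norm, summed over $i$. The corresponding Poisson laws are therefore also within $o_P(1)$.

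In the latter process, an atom $(w,y)$ of $R$ receives a Poisson$(wD(y))$ number of indices, drawn independently from $\omega_y$. Now let $R\sim\mathscr G_1$. By the marking theorem, the atoms that receive $m\ge1$ indices form a Poisson process with intensity

$$a\,dH(y)\int_0^\infty\frac{e^{-w(1-D(y))}}w\,e^{-wD(y)}\frac{(wD(y))^m}{m!}\,dw=\frac{a\,D(y)^m}m\,dH(y).$$

This process is independent of $\eta$ and of the labels. It is step 3 of $\mathbb Q_n^a$, which proves (iii). □
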